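\documentclass[12pt]{scrartcl}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}

\title{A short proof of the risk expansion for a multinomial distribution with known probability sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the categories of a multinomial distribution are divided into groups whose total probabilities are known. Sheena expanded the Kullback--Leibler risk of the maximum likelihood estimator (MLE) for this submodel up to the order $n^{-2}$, and deduced that its second-order term exceeds that of the full model when no group is a single category. This article gives a simpler proof, for general models within the groups. Adding two trials to a binomial experiment turns the risk within a group into an affine function of the group count, up to a term that tends to zero. The expansion then follows from the mean of the binomial distribution, without expansions of inverse moments or the central limit theorem. The same lemma yields the risk expansion of the full model.
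\end{abstract}
\noindent
MSC(2010) \textit{Subject Classification}: Primary 62F12; Secondary 60F99\\
\textit{Key words and phrases}: Kullback--Leibler divergence, asymptotic risk, multinomial distribution, size biasing

\section{Introduction}
\label{section:int}
A divergence equips a parametric model with a geometry (Eguchi \cite{Eguchi}). If a submodel contains the true distribution and is flat in the sense that suits the divergence, then projecting an estimator onto it cannot increase the loss, by the generalized Pythagorean theorem (see Amari \cite{Amari}). For other pairs of submodel and divergence, the value of prior knowledge has to be calculated. Sheena \cite{Sheena_sums} made this calculation in the following setting.
\begin{enumerate}
\item The sample consists of $n$ independent trials with finitely many outcomes.
\item The outcomes are divided into groups, and the probability of each group is known.
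\item The remaining parameters are estimated by maximum likelihood, and the loss is Kullback--Leibler divergence.
\end{enumerate}
A typical case is a contingency table whose column sums are supplied by a census.

To formulate the problem, let $m=(m_0,\ldots,m_p)$ be the probabilities of the categories, all positive. The loss and the risk of an estimator $\widehat m$ are
\[
D[\widehat m:m]\triangleq\sum_{i=0}^p \widehat m_i\log\frac{\widehat m_i}{m_i},
\qquad
ED[\widehat m:m]\triangleq E\bigl[D[\widehat m:m]\bigr],
\]
with $0\log 0=0$. In the terminology of \cite{Sheena_sums}, the unrestricted model is the ``full model,'' and fixing the sum of the $m_i$ over each group of a partition gives a ``non-overlapping $m$-aggregation submodel.'' A restriction is ``solid'' if its group has only one category. For the full model, the risk of the MLE is
\begin{equation}
\label{full}
ED=\frac{p}{2n}+\frac{M-1}{12n^2}+o(n^{-2}),\qquad M\triangleq\sum_{i=0}^p m_i^{-1}.
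\end{equation}
This is (42) of Sheena \cite{Sheena_alpha}. As an expansion of the bias of the empirical entropy, it goes back to Harris \cite{Harris}.

The main theorem of \cite{Sheena_sums} (Theorem 3 there, Theorem \ref{main} below) is the corresponding expansion when the group probabilities are known. Conditioning on the number $X$ of observations in a group reduces it to the evaluation of $E[r(X)]$, where $X$ is binomial and $r(k)$ is the risk within the group for the sample size $k$. We keep this reduction. The proof in \cite{Sheena_sums} then splits $r$ into two powers and a remainder, which is taken to be $O(k^{-3})$, and evaluates $E[X^{-1}]$, $E[X^{-2}]$ and $E[X^{-3}]$ by three Taylor expansions and asymptotic normality. This route calls for an integrability argument for the random Taylor remainders, a step which the parallel calculation in \cite{Sheena_prior} expressly omits. The proof also uses a lemma on conditional moments to exclude $X=0$, and quotes \eqref{full}. One could instead import the inverse moments from Stephan \cite{Stephan}, Rempa{\l}a \cite{Rempala}, \v{Z}nidari\v{c} \cite{Znidaric} or Yu \cite{Yu}, but the remainder estimates are then only moved to those papers.

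In this paper, $r$ is not split. If $r(k)=a/k+b/k^2+o(k^{-2})$, then
\[
k(k-1)\,r(k-2)=ak+a+b+o(1).
\]
The average of the left-hand side over $n+2$ trials is an exact multiple of the average of $r$ over $n$ trials, and the average of the right-hand side requires only the binomial mean. This proves the theorem (Section \ref{sec:expansion}). Nothing is divided by $X$, and the remainder $o(k^{-2})$ suffices. In the Appendix we derive \eqref{full} from the same lemma and Euler's expansion of the harmonic numbers, so that the result for the $m$-aggregation submodel depends on no quoted risk expansion. Sections \ref{sec:examples} and \ref{sec:weights} are comments and are not used in the proof.

The identity behind the change of the number of trials is the classical size-biasing formula for the binomial distribution. Its closest earlier use is in the inverse factorial series of Stephan \cite{Stephan}, which rests on closed forms for means such as $E[1/(X+1)]$ and $E[1/\{(X+1)(X+2)\}]$; see also Chao and Strawderman \cite{Chao}. Our simplification is to apply the identity to the risk as a whole, so that the first-order term, the second-order term and the remainder are handled in one step. The replacement of logarithms by harmonic numbers in the Appendix comes from entropy estimation (Grassberger \cite{Grassberger}, Sch\"urmann \cite{Schurmann}, Zhang \cite{Zhang}).

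\section{Risk of the submodel with known sums}
\subsection{Two-stage models}
\label{sec:two-stage}
Let the $i$th group ($i=1,\ldots,I$, $I\geq2$) consist of $J_i$ categories, with probabilities $m_{ij}>0$ and counts $X_{ij}$. Put
\[
m_{i\cdot}\triangleq\sum_{j=1}^{J_i}m_{ij},\qquad
X_{i\cdot}\triangleq\sum_{j=1}^{J_i}X_{ij},\qquad
p_{ij}\triangleq\frac{m_{ij}}{m_{i\cdot}}.
\]
A two-stage model consists of a first-stage model for $m_f\triangleq(m_{1\cdot},\ldots,m_{I\cdot})$ and a second-stage model of dimension $s_i$ for each $p_i\triangleq(p_{i1},\ldots,p_{iJ_i})$, all parameterized independently. Up to a constant, the log-likelihood is
\[
\sum_i X_{i\cdot}\log m_{i\cdot}+\sum_i\sum_j X_{ij}\log p_{ij},
\]
and its parts are maximized separately. Hence $\widehat m_{ij}=\widehat m_{i\cdot}\widehat p_{ij}$, where $\widehat p_i$ is the second-stage MLE, a function of $(X_{i1},\ldots,X_{iJ_i})$. Substitution in the loss gives the chain rule
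\begin{equation}
\label{chain}
D[\widehat m:m]=D[\widehat m_f:m_f]+\sum_{i=1}^I\widehat m_{i\cdot}\,D[\widehat p_i:p_i].
\end{equation}

When $X_{i\cdot}=0$, we let $\widehat p_i$ be any fixed probability vector. The convention in \cite{Sheena_sums} is to condition on the event $G$ that no group is empty. The choice does not affect the expansions. Indeed, the loss $D$ lies between $0$ and $L\triangleq-\log\min_{i,j}m_{ij}$, so for $n\geq I$,
\begin{equation}
\label{empty}
\bigl|E[D]-E[D\,|\,G]\bigr|\leq L\,P(G^c)\leq L\sum_{i=1}^I(1-m_{i\cdot})^n=o(n^{-2}).
\end{equation}

Let $r_i(k)$, $k\geq0$, be the risk of $\widehat p_i$ for a sample of size $k$ from $p_i$. Given $X_{i\cdot}=k$, the observations in the $i$th group form such a sample, so
\begin{equation}
\label{conditional}
E\bigl[D[\widehat p_i:p_i]\,\big|\,X_{i\cdot}\bigr]=r_i(X_{i\cdot}).
\end{equation}
The theorem expresses the total risk through the coefficients in
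\begin{equation}
\label{second_stage}
r_i(k)=\frac{s_i}{2k}+\frac{A_i}{24k^2}+o(k^{-2}),\qquad k\to\infty.
\end{equation}
For general second-stage models, \eqref{second_stage} is the premise of the theorem and the definition of $A_i$, as it is in \cite[(22)]{Sheena_sums}. (Regularity conditions for it are given in \cite{Sheena_alpha}.) For full second-stage models it is an instance of \eqref{full}, which we prove as Lemma \ref{lemma_full} in the Appendix.

\subsection{Asymptotic expansion of the risk}
\label{sec:expansion}
Fix $0<q\leq1$, and let $B_n$ be the number of successes in the first $n$ of a sequence of independent trials with success probability $q$. From $k\binom nk=n\binom{n-1}{k-1}$, any function $\varphi$ satisfies the size-biasing formula
\begin{equation}
\label{size_bias}
E[B_n\,\varphi(B_n)]=nq\,E[\varphi(B_{n-1}+1)].
\end{equation}

\begin{lemma}
\label{lemma_average}
If a real sequence $f(0),f(1),\ldots$ satisfies $f(k)=a/k+b/k^2+o(k^{-2})$, then
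\begin{align}
E[q\,f(B_n)]&=\frac an+\frac{b+(1-q)a}{qn^2}+o(n^{-2}),\label{fixed_weight}\\
E\Bigl[\frac{B_n}{n}f(B_n)\Bigr]&=\frac an+\frac{b}{qn^2}+o(n^{-2}).\label{random_weight}
\end{align}
\end{lemma}
\begin{proof}
Put $h(k)\triangleq k(k-1)f(k-2)$ for $k\geq2$, and $h(0)=h(1)=0$. Since $k(k-1)/(k-2)=k+1+2/(k-2)$, we have
\[
h(k)=ak+a+b+\varepsilon(k),\qquad \varepsilon(k)\to0.
\]
The sequence $\varepsilon$ is bounded and $B_n\to\infty$ almost surely, so $E[\varepsilon(B_n)]\to0$. Using \eqref{size_bias} twice, and then $E[B_{n+2}]=(n+2)q$, we obtain
\[
(n+2)(n+1)q^2\,E[f(B_n)]=E[h(B_{n+2})]=a(n+2)q+a+b+o(1).
\]
Therefore
\[
E[q\,f(B_n)]=\frac{a}{n+1}+\frac{a+b}{qn^2}+o(n^{-2}),
\]
which is \eqref{fixed_weight}, because $1/(n+1)=1/n-1/n^2+o(n^{-2})$.

By \eqref{size_bias}, the left-hand side of \eqref{random_weight} equals $E[q\,f(B_{n-1}+1)]$. Applying \eqref{fixed_weight} to $f(k+1)=a/k+(b-a)/k^2+o(k^{-2})$, we find that this is $a/(n-1)+(b-qa)/(qn^2)+o(n^{-2})$, which is \eqref{random_weight}.
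\end{proof}

We can now prove Theorem 3 of Sheena \cite{Sheena_sums}. Let $p'\triangleq I-1+\sum_{i=1}^I s_i$.

\begin{theo}
\label{main}
Suppose that $m_f$ is known and that the second-stage risks satisfy \eqref{second_stage}. Then the risk of the MLE, with or without conditioning on $G$, is
\begin{equation}
\label{risk_sub}
ED[\widehat m:m]=\frac1{2n}\sum_{i=1}^I s_i+\frac1{24n^2}\sum_{i=1}^I m_{i\cdot}^{-1}\bigl(A_i+12(1-m_{i\cdot})s_i\bigr)+o(n^{-2}).
\end{equation}
If every second-stage model is full, then \eqref{second_stage} holds and
\begin{equation}
\label{risk_sub_full}
\begin{split}
ED[\widehat m:m]={}&\frac{p'+1-I}{2n}\\
&+\frac1{12n^2}\Bigl(\sum_{i=1}^I\sum_{j=1}^{J_i}m_{ij}^{-1}+\sum_{i=1}^I\frac{6J_i-7}{m_{i\cdot}}-6(p'+1-I)\Bigr)+o(n^{-2}).
\end{split}
\end{equation}
\end{theo}
\begin{proof}
By \eqref{empty}, it is enough to treat the unconditional risk. As $\widehat m_f=m_f$, \eqref{chain} and \eqref{conditional} give
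\begin{equation}
\label{exact_sub}
ED[\widehat m:m]=\sum_{i=1}^I E[m_{i\cdot}\,r_i(X_{i\cdot})].
\end{equation}
The count $X_{i\cdot}$ is binomial with parameters $n$ and $m_{i\cdot}$. Hence \eqref{fixed_weight} with $q=m_{i\cdot}$, $a=s_i/2$ and $b=A_i/24$ proves \eqref{risk_sub}.

For a full second-stage model, Lemma \ref{lemma_full} gives \eqref{second_stage} with $s_i=J_i-1$ and $A_i=2\bigl(m_{i\cdot}\sum_j m_{ij}^{-1}-1\bigr)$. Thus
\[
\frac{A_i+12(1-m_{i\cdot})s_i}{2m_{i\cdot}}=\sum_{j=1}^{J_i}m_{ij}^{-1}+\frac{6J_i-7}{m_{i\cdot}}-6s_i .
\]
Summing over $i$, with $\sum_i s_i=p'+1-I$, proves \eqref{risk_sub_full}.
\end{proof}

For comparison, suppose that $m_f$ is unknown and the first-stage model is full, so that $\widehat m_{i\cdot}=X_{i\cdot}/n$. Let $ED_f$ be the risk of $\widehat m_f$, and put $M_f\triangleq\sum_i m_{i\cdot}^{-1}$. From \eqref{chain} and \eqref{conditional}, followed by \eqref{full} and \eqref{random_weight},
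\begin{align}
ED[\widehat m:m]&=ED_f+\sum_{i=1}^I E\Bigl[\frac{X_{i\cdot}}{n}\,r_i(X_{i\cdot})\Bigr]\label{exact_full}\\
&=\frac{p'}{2n}+\frac{M_f-1}{12n^2}+\frac1{24n^2}\sum_{i=1}^I m_{i\cdot}^{-1}A_i+o(n^{-2}).\label{risk_full}
\end{align}
This recovers Theorem 1 of \cite{Sheena_prior}, quoted as Theorem 2 in \cite{Sheena_sums}. Subtracting \eqref{risk_full} from \eqref{risk_sub}, we see that the knowledge of $m_f$ changes the risk by
\begin{equation}
\label{difference}
-\frac{I-1}{2n}+\frac{\Delta}{12n^2}+o(n^{-2}),\qquad
\Delta\triangleq6\sum_{i=1}^I(m_{i\cdot}^{-1}-1)s_i-(M_f-1).
\end{equation}
The sign of $\Delta$ is found as in \cite{Sheena_sums}. The Cauchy--Schwarz inequality gives $M_f\geq I^2$, so if every $s_i\geq1$,
\[
\Delta\geq6(M_f-I)-(M_f-1)\geq5I^2-6I+1=(5I-1)(I-1)>0.
\]
A non-overlapping $m$-aggregation submodel is the case of known $m_f$ and full second-stage models. There $s_i\geq1$ means that the $i$th restriction is not solid, and we obtain Corollary 1 of \cite{Sheena_sums}.

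\begin{coro}
\label{coro}
A non-overlapping $m$-aggregation submodel without solid restrictions has a strictly larger $n^{-2}$ coefficient in its risk than the full model.
\end{coro}

\section{Some examples}
\label{sec:examples}
We evaluate \eqref{difference} in two cases with full second-stage models.

\bigskip\noindent
--\textit{Example 1}--\\
Take a table with $I$ columns and $J$ rows, in which each column is known to have probability $1/I$. Then $\Delta=(I-1)\{6I(J-1)-I-1\}$, and the sum of the first two terms of \eqref{difference} is positive exactly when
\[
n<I(J-1)-\frac{I+1}{6}
\]
(compare Section 2.1 of \cite{Sheena_prior}). For $I=2$ and $J=100$ the bound is $197.5$. This agrees with Table 1 of \cite{Sheena_sums}, where the ratio of the approximated risks is $1.0037$ at $n=100$ and $0.9999$ at $n=200$. The bound concerns the truncated expansions, not the exact risks.

\bigskip\noindent
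--\textit{Example 2}--\\
Take three categories, one of which has the known probability $c$. Then $J_1=1$, $J_2=2$ and
\[
\Delta=\frac{5c}{1-c}-\frac1c .
\]
This changes from negative to positive at $c=(\sqrt{21}-1)/10$, so either sign can occur when a restriction is solid. The same submodel is obtained by fixing the sum of the other two probabilities. In Corollary \ref{coro}, therefore, the categories left over by the stated restrictions must be counted as a group.

\section{Submodel and weights}
\label{sec:weights}
We close with a comment on the origin of the term $12(1-m_{i\cdot})s_i$ in \eqref{risk_sub}. It was remarked in \cite{Sheena_prior} that the random weight $X_{i\cdot}/n$ discounts a group when its sample is small, which a weight obtained from another source cannot do. Formula \eqref{size_bias} makes this exact. Together with conditioning on the last trial, it gives
\begin{align*}
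E\Bigl[\frac{B_n}{n}f(B_n)\Bigr]&=q\,E[f(B_{n-1}+1)],\\
E[q\,f(B_n)]&=q\,E\bigl[q\,f(B_{n-1}+1)+(1-q)f(B_{n-1})\bigr].
\end{align*}
With the random weight, a group contributes to the risk as if the last observation were certain to fall in it. With the fixed weight, the group misses that observation with probability $1-q$. For every $n\geq1$, the unconditional risk \eqref{exact_sub} minus the unconditional risk \eqref{exact_full} is therefore
\[
\sum_{i=1}^I m_{i\cdot}(1-m_{i\cdot})\,E\bigl[r_i(Y_i)-r_i(Y_i+1)\bigr]-ED_f,
\]
where $Y_i$ is binomial with parameters $n-1$ and $m_{i\cdot}$. The submodel saves the whole first-stage risk, at the price of $1-m_{i\cdot}$ observations on average in the $i$th group. The same factor appears in the $n^{-2}$ term of the variance of a post-stratified mean (see Cochran \cite{Cochran}).

\section*{Appendix}
\begin{lemma}
\label{lemma_full}
For the full model, the risk of the MLE, that is, of the vector of relative frequencies, satisfies \eqref{full}.
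\end{lemma}
\begin{proof}
Let $H_k\triangleq\sum_{l=1}^k1/l$ with $H_0=0$, and let $\gamma$ be Euler's constant. Euler's expansion of the harmonic numbers (\cite[6.3.2 and 6.3.18]{AS}) states that
\[
g(k)\triangleq\log k+\gamma-H_{k-1}=\frac1{2k}+\frac1{12k^2}+O(k^{-4}),\qquad k\geq1.
\]
Put $g(0)=0$, and consider a category with probability $q$ and count $B_n$. From $\log(k/n)=g(k)-g(n)+H_{k-1}-H_{n-1}$ and \eqref{size_bias}, its contribution to the risk is
\begin{equation}
\label{cell}
E\Bigl[\frac{B_n}{n}\log\frac{B_n}{nq}\Bigr]
=E\Bigl[\frac{B_n}{n}g(B_n)\Bigr]-q\,g(n)+q\bigl(E[H_{B_{n-1}}]-H_{n-1}-\log q\bigr).
\end{equation}
Conditioning on the $l$th trial, and using \eqref{size_bias} with $\varphi(k)=1/k$ and $\varphi(0)=0$, we have
\[
E[H_{B_l}-H_{B_{l-1}}]=q\,E\Bigl[\frac1{B_{l-1}+1}\Bigr]=\frac{P(B_l\geq1)}{l}=\frac{1-(1-q)^l}{l}.
\]
Sum this over $1\leq l\leq n-1$. Since $-\log q=\sum_{l\geq1}(1-q)^l/l$, the last term of \eqref{cell} equals $q\sum_{l\geq n}(1-q)^l/l$, which lies between $0$ and $(1-q)^n$. (This is the bias formula of \cite{Schurmann} and \cite{Zhang}.) By \eqref{random_weight}, the contribution \eqref{cell} is therefore
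\[
\frac{1-q}{2n}+\frac{q^{-1}-q}{12n^2}+o(n^{-2}).
\]
Summing over $q=m_0,\ldots,m_p$ gives \eqref{full}.
\end{proof}

\end{document}
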